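\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\II}{\mathds 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\dec}{dec}

\title{A Direct-Sum Theorem for Advice-Efficient Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In advice-efficient prediction a player competes with $N$ experts, but may consult only $M$ of them per round. The cost of this restriction has so far been worked out for one type of loss and feedback at a time. We determine it for every finite game with bounded loss and arbitrary partial feedback. For all $2\le M\le N$, the minimax regret on $T$ rounds satisfies $R(N,M,T)\approx\frac NM\,R\lr{M,M,\lceil MT/N\rceil}$, up to an additive $N/M$ and a factor polylogarithmic in $N$, $T$, and the logarithm of the number of actions. Thus the game with limited advice is as hard as $N/M$ separate games with $M$ experts and full advice that share the $T$ rounds between them.
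\end{abstract}

\section{Motivation}

We ask how much a player loses by consulting only $M$ out of $N$ experts on each round. The question arises whenever advice has to be bought or computed. It was raised by \citet{SBC13}, who proved an $O(\sqrt{(N/M)T\ln N})$ regret bound when the outcomes are observed. For the worst loss function this is tight up to the logarithm \citep{SBCA14}. \citet{SCB13} conjectured that the same factor $\sqrt{N/M}$ suffices for $K$-armed bandits with expert advice. \citet{Kal14} showed that the rate is $\tilde\Theta(\sqrt{\min\{K,M\}NT/M})$, which can be smaller than conjectured. For bounded exp-concave losses and $M\ge3$, \citet{SB23} obtained the rate $\tilde\Theta(N/M)$, so there the factor is $N/M$.

Each of these answers rests on a loss estimator and a hard instance designed for the problem at hand. We show that they are all cases of one law, which holds for each individual game. It needs no convexity, and it applies even when the player can never work out its own loss or the loss of an expert that it has consulted, as in dynamic pricing or prediction with paid labels. The law reduces any question about the rate of regret with limited advice to a question about the ordinary game with full advice.

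\section{Setting and Notations}

A game consists of a finite action space $\cX$ with $|\cX|\ge2$, a finite outcome space $\cY$, a loss $\ell:\cX\times\cY\to[0,1]$, and for each pair $(x,y)$ a distribution $\Phi(x,y)$ on a finite set of signals. The player knows the game. Before play starts, the environment fixes outcomes $y_i$ and advice $\psi_i^h\in\cX$ for all rounds $i\le T$ and experts $h\le N$. On round $i$ the player plays $X_i\in\cX$ and observes a signal $\sigma_i\sim\Phi(X_i,y_i)$. During the round it may query at most $M$ of the values $\psi_i^h$, adaptively, before or after playing. We write $R(N,M,T)$ for the minimax value of
\[
\E\sum_{i=1}^T\ell(X_i,y_i)-\min_h\sum_{i=1}^T\ell(\psi_i^h,y_i).
\]
The setting of \citet{SBC13} is the case $\sigma_i=y_i$. We put
\[
\kappa=N/M,\qquad \Lambda=\ln\lr{4NT\ln|\cX|},
\]
and $C$ denotes a universal constant that may change from line to line.

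A \emph{measure} is a vector $P\in[0,\infty)^{\cY}$, and $|P|$ is its total mass. We extend the loss and the feedback linearly, by $\ell(x,P)=\sum_yP(y)\ell(x,y)$ and $\Phi_xP=\sum_yP(y)\Phi(x,y)$. The Bayes risk, the excess loss, and the squared Hellinger distance between signals are
\[
H(P)=\min_x\ell(x,P),\qquad \Delta(x,P)=\ell(x,P)-H(P),\qquad D_x(P,Q)=\sum_\sigma\lr{\sqrt{\Phi_xP(\sigma)}-\sqrt{\Phi_xQ(\sigma)}}^2 .
\]
All three are positively homogeneous. The function $H$ is concave, while $\Delta(x,\cdot)$ and $D_x(\cdot,\cdot)$ are convex and hence subadditive. Also $0\le\Delta(x,P)\le|P|$, and $\sqrt{D_x}$ satisfies the triangle inequality. In particular, if $\bar P$ is the mean of $P_1,\dots,P_n$, then for every $Q$
\begin{equation}
\label{eq:center}
\frac1n\sum_jD_x(P_j,\bar P)\le\frac2n\sum_jD_x(P_j,Q)+2D_x(\bar P,Q)\le\frac4n\sum_jD_x(P_j,Q).
\end{equation}

We use an $M$-point version of the decision-estimation coefficient of \citet{FKQR21,FRSS22}:
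\[
\dec_M(\gamma)=\max_{n\le M}\ \max_{Q,P_1,\dots,P_n}\ \min_x\ \frac1n\sum_{j=1}^n\big[\Delta(x,P_j)-\gamma D_x(P_j,Q)\big],
\]
where $Q,P_1,\dots,P_n$ are probability distributions on $\cY$. It takes values in $[0,1]$, and it is non-decreasing in $M$ and non-increasing in $\gamma>0$. It does not involve $N$. Finally, let
\[
\Gamma_M(\kappa,T)=\inf_{\gamma\ge1}\big\{T\dec_M(\gamma)+\kappa\gamma\big\}.
\]

\section{Main Result}

\begin{theorem}
\label{thm:sum}
For every game, all $2\le M\le N$, and all $T\ge1$:
\[
\frac1{C\Lambda^5}\ \le\ \frac{R(N,M,T)+\frac NM}{\frac NM\Big(R\big(M,M,\lceil MT/N\rceil\big)+1\Big)}\ \le\ C\Lambda^5 .
\]
\end{theorem}

We derive it from a formula for the regret.

\begin{theorem}
\label{thm:dec}
For every game, all $2\le M\le N$, and all $T\ge1$:
\[
\frac{\Gamma_M(\kappa,T)}{C\Lambda^2}\le R(N,M,T)+\kappa\le C\Lambda^3\,\Gamma_M(\kappa,T).
\]
\end{theorem}

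By the minimax theorem, it suffices for the upper bound to play well against any known prior on the sequence of outcomes and advice. Algorithm \ref{algo:main} does this. It works with \emph{tuples} $Z=(Q,P_1,\dots,P_m)$ of measures with $|Q|=1$, where $m=\lfloor M/2\rfloor$. For two tuples $Z,\tilde Z$ and $t\in(0,1]$, define
\[
\iota_x(Z)=\frac1m\sum_{j=1}^mD_x(P_j,Q),\qquad
\cE_x(Z,\tilde Z,t)=\frac1m\sum_{j=1}^m\ \sum_{A\in(Q,P_j)}\ \sum_{B\in(\tilde Q,\tilde P_j)}\Delta(x,A+tB),
\]
where the inner sums have four terms in total. Let $x(Z,\tilde Z,t)$ be a fixed minimizer of
\begin{equation}
\label{eq:select}
\cE_x(Z,\tilde Z,t)-20\gamma\big(\iota_x(Z)+t\,\iota_x(\tilde Z)\big).
\end{equation}
We set $\rho=1.1$ and $t_r=\rho^{-r}$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a prior, $\gamma\ge1$, and an integer $L\ge1$. Let $h^\star$ be the first best expert in hindsight.}
\For{$i=1,\dots,T$}{
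All probabilities below are conditional on the past. Let $q_i(h)=\PP(h^\star=h)$.\;
Split $[0,1)$ into intervals of lengths $q_i(h)$ and draw $U$ uniformly from $[0,1)$. For $j\le m$, let $h_j$ be the expert whose interval contains $U+j/m\bmod1$. Put $S=(h_1,\dots,h_m)$.\;
Draw an independent copy $S'$ of $S$. Query the experts in $S$ and $S'$.\;
Let $W$ consist of $S$ and its advice, and $W'$ of $S'$ and its advice. Form $Z=(Q,P_1,\dots,P_m)$ by
\[
Q(y)=\PP(y_i=y\mid W,W'),\qquad P_j(y)=\frac{\PP(h^\star=h_j,\ y_i=y\mid W,W')}{q_i(h_j)} .
\]
With probability $1/2$, play a minimizer of $\ell(x,Q)$.\;
With probability $1/4$, play \textsc{Explore}($Z$, law of $Z$ given $W$).\;
With probability $1/4$, play \textsc{Explore}($Z$, law of $Z$ given $W'$).\;
}
\BlankLine
\textsc{Explore}($Z,\nu$):\;
Draw $k\in\{0,\dots,L-1\}$ and $r\in\{1,\dots,L\}$ uniformly and independently.\;
Form two batches of $2^k$ tuples. Place $Z$ in the first batch with probability $1/(1+t_r)$, and otherwise in the second. Draw all the other members independently from $\nu$.\;
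Return $x(Z^k,\tilde Z^k,t_r)$, where $Z^k$ and $\tilde Z^k$ are the two batch averages.\;
\caption{Advice-efficient play in an arbitrary game. The batches are simulated and use no queries.}
\label{algo:main}
\end{algorithm}

By Theorem \ref{thm:sum}, if the regret with full advice grows as $T^\alpha$, then the regret with limited advice grows as $(N/M)^{1-\alpha}T^\alpha$. The factor $\sqrt{N/M}$ is therefore specific to $\alpha=1/2$. The full-advice rates $\sqrt T$, $\sqrt{\min\{K,M\}T}$, and $\ln M$ give back the rates of \citet{SBC13}, \citet{Kal14}, and \citet{SB23}. In those cases the specialized algorithms have smaller logarithmic factors and are computationally efficient. Our result concerns the minimax expected regret, and we make no claim about running time.

The closest general results are those of \citet{FRSS22} and \citet{Lat22}, who relate the regret of a fixed decision problem to its decision-estimation coefficient or information ratio. One can apply their framework here by treating a query set together with a decision rule as a single action. This gives a different coefficient for every pair $(N,M)$ and leaves open how these coefficients are related, which is what Theorem \ref{thm:sum} answers.

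We borrow several ideas. The Bayesian route to adversarial bounds follows \citet{RVR16}, \citet{BDKP15}, and \citet{LS19b}, and we measure information with a logarithmic barrier, as does \citet{Lat22}. The hard instance generalizes that of \citet{Kal14}. \citet{SB23} use exp-concavity to extract a gain from combining two independently drawn experts. The main new step below is that such a gain exists in every game, and that it pays both for exploration and for the player's inability to estimate losses.

\section{Analysis}

\subsection{Upper Bound}

For two measures, let
\[
G(A,B)=H(A+B)-H(A)-H(B)=\min_x\big[\Delta(x,A)+\Delta(x,B)\big].
\]
For a random measure $P$, let $V(P)=H(\E P)-\E H(P)\ge0$. This is the value of being told $P$ before acting. Our aim is to show that two random measures that are hard to tell apart have nearly the same value. We start with a discrete form of the envelope theorem.

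\begin{lemma}
\label{lem:exchange}
For all measures $A_1,A_2,B$ and all actions $x_1,\dots,x_L$:
\[
G(A_1,B)\le\rho\,G(A_2,B)+t_L|B|+\sum_{r=1}^L\big[\Delta(x_r,A_1+t_rB)+\rho\,\Delta(x_r,A_2+t_rB)\big].
\]
\end{lemma}

\begin{proof}
For $a=1,2$, the function $g_a(t)=G(A_a,tB)$ is non-decreasing and satisfies $0\le g_a(t)\le t|B|$. For all $s,t\ge0$ and all $x$,
\[
g_a(s)\le\Delta(x,A_a)+s\Delta(x,B)=g_a(t)+(s-t)\Delta(x,B)+\Delta(x,A_a+tB).
\]
Take $x=x_r$ and $t=t_r$, with $s=t_{r-1}$ for $a=1$ and $s=t_{r+1}$ for $a=2$. This gives
\begin{align*}
g_1(t_{r-1})-g_1(t_r)&\le(t_{r-1}-t_r)\Delta(x_r,B)+\Delta(x_r,A_1+t_rB),\\
(t_r-t_{r+1})\Delta(x_r,B)&\le g_2(t_r)-g_2(t_{r+1})+\Delta(x_r,A_2+t_rB).
\end{align*}
Since $t_{r-1}-t_r=\rho(t_r-t_{r+1})$, we can substitute the second inequality into the first. Summing over $r$ proves the claim.
\end{proof}

\begin{lemma}
\label{lem:value}
Let $Z=(Q,P_1,\dots,P_m)$ be a random tuple with finitely supported law $\nu$, and let $X$ be the output of \textsc{Explore}$(Z,\nu)$. Put
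\[
v_Q=V(Q),\qquad v_P=\frac1m\sum_jV(P_j),\qquad \mu=\frac1m\sum_j\E|P_j|^2,
\]
\[
\varepsilon=16\dec_{4m}(\gamma)+40\gamma\,\E\iota_X(Z),\qquad\theta=L\rho^{-L}+3\sqrt{2^{-L}\ln|\cX|}.
\]
Then
\begin{align}
\E\Delta(X,Q)&\le v_Q+\varepsilon,\label{eq:cost}\\
\max\big\{v_P-\rho^2v_Q,\ v_Q-\rho^2v_P\big\}&\le L^2\varepsilon+\theta(1+\mu).\label{eq:compare}
\end{align}
\end{lemma}

\begin{proof}
We first bound \eqref{eq:select}. Apply Lemma \ref{lem:mass} of the appendix to the $4m$ measures $A+tB$, with the reference measure $Q+t\tilde Q$, whose mass is at most $2$. By subadditivity, the four distances that belong to index $j$ sum to at most $2D_x(P_j,Q)+2tD_x(\tilde P_j,\tilde Q)$. Hence the minimum of \eqref{eq:select} is at most $16\dec_{4m}(\gamma)$.

Let $Z^k$ and $\tilde Z^k$ be independent averages of $2^k$ independent draws from $\nu$. Write $x_{kr}=x(Z^k,\tilde Z^k,t_r)$ and $\cE_{kr}=\cE_{x_{kr}}(Z^k,\tilde Z^k,t_r)$. In \textsc{Explore}, the batch averages have this joint law wherever $Z$ is placed. Given $k$, $r$, the placement, and the two averages, the conditional mean of $Z$ is the average of its own batch. By convexity of $\iota_x$,
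\[
\E\iota_X(Z)\ge\frac1{L^2}\sum_{k,r}\frac{\E\big[\iota_{x_{kr}}(Z^k)+t_r\iota_{x_{kr}}(\tilde Z^k)\big]}{1+t_r}.
\]
Together with the bound on \eqref{eq:select}, this gives
\begin{equation}
\label{eq:errors}
\frac1{L^2}\sum_{k,r}\E\,\cE_{kr}\le\varepsilon .
\end{equation}
The same conditioning yields
\[
\E\ell(X,Q)=\frac1{L^2}\sum_{k,r}\frac{\E\ell(x_{kr},Q^k+t_r\tilde Q^k)}{1+t_r}
\le\frac1{L^2}\sum_{k,r}\frac{\E H(Q^k+t_r\tilde Q^k)+\E\,\cE_{kr}}{1+t_r}\le H(\E Q)+\varepsilon,
\]
where the last step uses concavity of $H$. This is \eqref{eq:cost}.

For \eqref{eq:compare}, fix $k$ and $j$. Apply Lemma \ref{lem:exchange} with the actions $x_{k1},\dots,x_{kL}$ to the triples $(A_1,A_2,B)=(P_j^k,Q^k,\tilde P_j^k)$ and $(P_j^k,Q^k,\tilde Q^k)$. Since $G$ is symmetric and the two batches are exchangeable, $\E G(Q^k,\tilde P_j^k)=\E G(P_j^k,\tilde Q^k)$. The two inequalities can therefore be chained in expectation. Averaging over $j$, we get
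\begin{equation}
\label{eq:level}
\frac1m\sum_j\E G(P_j^k,\tilde P_j^k)\le\rho^2\,\E G(Q^k,\tilde Q^k)+\rho\,t_L(1+\sqrt\mu)+\rho^2\sum_r\E\,\cE_{kr}.
\end{equation}
The triples $(Q^k,P_j^k,\tilde Q^k)$ and $(Q^k,P_j^k,\tilde P_j^k)$ give the same inequality with $\frac1m\sum_j\E G(P_j^k,\tilde P_j^k)$ and $\E G(Q^k,\tilde Q^k)$ interchanged.

Now let $P$ be any one of $Q,P_1,\dots,P_m$. We have $\E H(P^{k+1})-\E H(P^k)=\frac12\E G(P^k,\tilde P^k)$, and so
\[
V(P)=\frac12\sum_{k=0}^{L-1}\E G(P^k,\tilde P^k)+V(P^L).
\]
By symmetrization and the maximal inequality for $|\cX|$ Rademacher sums,
\[
V(P^L)\le\E\max_x\big[\ell(x,\E P)-\ell(x,P^L)\big]\le2\sqrt{2^{1-L}\,\E|P|^2\ln|\cX|}.
\]
Sum half of \eqref{eq:level} over $k$, and do the same for its interchanged version. Using \eqref{eq:errors} and $\sqrt\mu\le(1+\mu)/2$, we obtain \eqref{eq:compare}.
\end{proof}

The next lemma bounds the total information that the algorithm can collect. It is where the factor $N/M$ enters.

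\begin{lemma}
\label{lem:info}
If $Z_i$ is the tuple formed on round $i$ of Algorithm \ref{algo:main}, then $\sum_{i=1}^T\E\iota_{X_i}(Z_i)\le C\kappa\Lambda$.
\end{lemma}

\begin{proof}
Let $\E_i$ denote expectation given the rounds before $i$. For $q_i(h)>0$, put $r_h=q_{i+1}(h)/q_i(h)$. Given $(W,W')$, the action $X_i$ is independent of $(h^\star,y_i)$. So, given $(W,W',X_i)$, the signal has law $\Phi_{X_i}Q$, and Bayes' rule gives $r_{h_j}=\Phi_{X_i}P_j(\sigma_i)/\Phi_{X_i}Q(\sigma_i)$. Hence
\[
\E_i\iota_{X_i}(Z_i)=\sum_{h:\,q_i(h)>0}\E_i\Big[\frac{n_h}m\lr{\sqrt{r_h}-1}^2\Big],
\]
where $n_h$ is the multiplicity of $h$ in $S$. By construction, $\E_in_h=mq_i(h)$ and $n_h\le mq_i(h)+1$.

Let $\delta=1/(NT)$. Since $(\sqrt{r_h}-1)^2\le r_h+1$ and $\E_i[r_h\mid S]=1$, a term with $q_i(h)<\delta$ is at most $2\delta$. Such terms contribute at most $2$ over the whole game. In the remaining terms we use $n_h/m\le q_i(h)+1/m$.

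For the part with weight $q_i(h)$ we have $\sum_hq_i(h)(\sqrt{r_h}-1)^2\le\mathrm{KL}(q_{i+1}\|q_i)$. The expectations of these divergences sum to at most the entropy of $h^\star$, which is at most $\ln N$.

For the part with weight $1/m$, let $w=(q_{i+1}(h)+\delta)/(q_i(h)+\delta)$. For every $h$ we have $\E_iw=1$, and therefore
\[
\E_i[-\ln w]\ge\E_i[2-2\sqrt w]=\E_i(\sqrt w-1)^2\ge0.
\]
If $q_i(h)\ge\delta$, then $|w-1|\ge|r_h-1|/2$ and $\sqrt w+1\le2(\sqrt{r_h}+1)$, so $(\sqrt{r_h}-1)^2\le16(\sqrt w-1)^2$. For each $h$, the sum of $-\ln w$ over the rounds telescopes to at most $\ln(1+1/\delta)$.

Altogether the sum in the lemma is at most $2+\ln N+16\frac Nm\ln(1+NT)$, and $m\ge M/3$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:dec}]
Both sides have finitely many pure strategies, so $R(N,M,T)$ is the largest Bayes regret over all priors. Fix a prior. Run Algorithm \ref{algo:main} with the smallest $L$ for which $\theta\le1/(4NT)$. Then $L\le C\Lambda$.

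Consider round $i$, and condition on the past throughout. Write $V(\cdot\mid W)$ for $V$ computed under the conditional law given $W$, and let
\[
v=\E V(Q\mid W)=\E V(Q\mid W'),\qquad u=\frac1m\sum_j\E V(P_j\mid W),\qquad u'=\frac1m\sum_j\E V(P_j\mid W').
\]
The two expressions for $v$ agree, because $(W,W')$ is exchangeable and $Q$ is a symmetric function of this pair.

Each $h_j$ has law $q_i$ and is independent of $h^\star$, $y_i$, the advice $\psi_i$, and $S'$. Consequently,
\begin{equation}
\label{eq:weight}
\E\left[\frac{\II\{h^\star=h_j\}}{q_i(h_j)}\ \middle|\ h^\star,y_i,\psi_i,S'\right]=1 .
\end{equation}
We use this identity twice. First, it gives $\E[P_j\mid W']=\E[Q\mid W']$, and hence
\[
\E H(Q)+v=\frac1m\sum_j\E H(P_j)+u'.
\]
Second, it gives $\E\ell(\psi_i^{h^\star},y_i)=\E\ell(\psi_i^{h_j},P_j)$. Since $\psi_i^{h_j}$ is determined by $W$,
\[
\E\ell(\psi_i^{h^\star},y_i)\ge\frac1m\sum_j\E H\big(\E[P_j\mid W]\big)=\frac1m\sum_j\E H(P_j)+u.
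\]
The expected loss of the player is $\E H(Q)+\E\Delta(X_i,Q)$. So the expected regret of the round is at most
\begin{equation}
\label{eq:round}
u'-v-u+\E\Delta(X_i,Q).
\end{equation}

Apply Lemma \ref{lem:value} conditionally on $W$ and conditionally on $W'$, and take expectations. Let $\varepsilon$ and $\varepsilon'$ be the two expected error terms. Each exploration rule is used with probability $1/4$, so
\[
\varepsilon+\varepsilon'\le32\dec_{4m}(\gamma)+160\gamma\,\E\iota_{X_i}(Z_i).
\]
Moreover, $|P_j|\le1/q_i(h_j)$ and $\E[\,|P_j|\mid S]=1$, which gives $\E|P_j|^2\le N$. We obtain
\begin{align*}
u'&\le\rho^2v+L^2\varepsilon'+\theta(1+N),\\
-u&\le-\rho^{-2}v+L^2\varepsilon+\theta(1+N),\\
\E\Delta(X_i,Q)&\le v/2+(\varepsilon+\varepsilon')/4 .
\end{align*}
After substitution into \eqref{eq:round}, the coefficient of $v$ is $\rho^2-1-\rho^{-2}+\frac12<0$. Therefore \eqref{eq:round} is at most $2L^2(\varepsilon+\varepsilon')+1/T$. Summing over the rounds and using Lemma \ref{lem:info},
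\[
R(N,M,T)\le C\Lambda^2\,T\dec_{4m}(\gamma)+C\Lambda^3\kappa\gamma\qquad\text{for all }\gamma\ge1.
\]
By Lemma \ref{lem:blocks} of the appendix, $\dec_{4m}(128\gamma)\le32\dec_{2m}(\gamma)\le32\dec_M(\gamma)$. It remains to replace $\gamma$ by $128\gamma$, take the infimum over $\gamma$, and note that $\kappa\le\Gamma_M(\kappa,T)$.
\end{proof}

\subsection{Lower Bound}

We hide one informed expert among $N-1$ experts who give random advice of the same kind. We then show that the player accumulates regret before it can find the informed one. Put $\lambda=\lceil32\Lambda\rceil$.

\begin{lemma}
\label{lem:lower}
Suppose that either $n\lambda\le M\le N$ or $n=M=N=2$. Then for all $\gamma>0$:
\[
R(N,M,T)\ge\frac\beta{32},\qquad\text{where }\beta=\min\Big\{T\dec_n(\gamma),\ \frac{\gamma N}{3072M}\Big\}.
\]
\end{lemma}

\begin{proof}
The minimax regret is non-negative, so assume $\dec_n(\gamma)>0$. Take a family $Q,P_1,\dots,P_n$ that attains this value, decreasing $n$ if necessary. Positivity forces $n\ge2$. Let $\bar P$ be the mean of the $P_j$, and put
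\[
\bar\Delta(x)=\frac1n\sum_j\Delta(x,P_j),\qquad I(x)=\frac1n\sum_jD_x(P_j,\bar P).
\]
By \eqref{eq:center}, every action satisfies
\begin{equation}
\label{eq:hard}
\bar\Delta(x)\ge\dec_n(\gamma)+\gamma I(x)/4 .
\end{equation}

\emph{The environments.} On round $i$, expert $h$ receives a label $s_i^h\in\{1,\dots,n\}$ and recommends a fixed optimal action for $P_{s_i^h}$. If $n\lambda\le M$, all labels are independent and uniform, and we let a query reveal the label. If $n=M=N=2$, we set $s_i^h=h$ and regard both experts as queried at the start of each round. Given the labels, the outcomes are independent. Under $\PP_h$ we draw $y_i\sim P_{s_i^h}$, and under $\PP_0$ we draw $y_i\sim\bar P$. It suffices to bound the regret of a deterministic player, averaged over $\PP_1,\dots,\PP_N$.

The likelihood ratio of $\PP_h$ to $\PP_0$ for the observations of the first $i$ rounds is $F_i^h=f_1^h\cdots f_i^h$. Here
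\[
f_i^h=\frac{\Phi_{X_i}P_{s_i^h}(\sigma_i)}{\Phi_{X_i}\bar P(\sigma_i)}
\]
if $h$ is queried on round $i$. Otherwise its label averages out and $f_i^h=1$. In every environment the labels of round $i$ have the same law and are independent of the past. The average regret is therefore at least
\begin{equation}
\label{eq:avg}
\E_0\sum_{i=1}^T\frac1N\sum_hF_{i-1}^h\,\Delta(X_i,P_{s_i^h}),
\end{equation}
and all terms of this sum are non-negative. From here on we work under $\PP_0$. Let $\tau$ be the first round on which $\bar\Delta(X_1)+\dots+\bar\Delta(X_\tau)\ge\beta$. By \eqref{eq:hard}, $\tau\le T$ and $\sum_{i<\tau}I(X_i)\le4\beta/\gamma$.

\emph{Little is learned before round $\tau$.} Let $\mathcal G_i$ contain all observations up to and including the choice of $X_i$. Then $\E_0[f_i^h\mid\mathcal G_i]=1$. Put $d_i^h=\E_0[(\sqrt{f_i^h}-1)^2\mid\mathcal G_i]\le2$.

An expert queried before the action has $d_i^h=D_{X_i}(P_{s_i^h},\bar P)$. These experts contribute at most $2MI(X_i)$ to $\sum_hd_i^h$, unless some label occurs more than $2M/n$ times among them. This exception cannot occur with two fixed labels. With random labels, each newly queried label is uniform and independent of the earlier ones, so by Chernoff's bound the exception has probability at most $ne^{-\lambda/3}$. A new query after the signal also reveals a fresh uniform label. So the at most $M$ late queries contribute at most $MI(X_i)$. Thus
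\begin{equation}
\label{eq:learned}
\E_0\sum_{i<\tau}\sum_hd_i^h\le\frac{12M\beta}\gamma+2NTne^{-\lambda/3}\le\frac N{128},
\end{equation}
where we used $n\le N$ and $e^\Lambda\ge2NT$.

Call $h$ \emph{alive} on round $i$ if $F_0^h,\dots,F_{i-1}^h\in[1/4,4]$. Let $F$ be the value of $F^h$ stopped at its first exit from this interval or at time $\tau-1$, whichever comes first. The event that $i<\tau$ and $h$ is alive on round $i$ belongs to $\mathcal G_i$. Hence $\E_0F=1$. Since $\E_0[\sqrt{f_i^h}\mid\mathcal G_i]=1-d_i^h/2$, we also have
\[
\E_0(\sqrt F-1)^2=2-2\E_0\sqrt F=\E_0\sum_{i<\tau}\II\{h\text{ alive on round }i\}\sqrt{F_{i-1}^h}\,d_i^h\le2\,\E_0\sum_{i<\tau}d_i^h .
\]
If $h$ is not alive on round $\tau$, then $(\sqrt F-1)^2\ge1/4$. By \eqref{eq:learned}, the expected number of such experts is at most $N/16$. With probability at least $3/4$, at least $3N/4$ experts are therefore alive on all rounds $i\le\tau$.

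\emph{The regret up to round $\tau$.} The set of experts alive on round $i$ is determined before the labels of that round are drawn. Suppose it has at least $3N/4$ members. By Chernoff's bound, every label is carried by at least $N/(4n)$ of them, except with probability $ne^{-3\lambda/32}\le1/(4T)$. With two fixed labels this always holds. So, with probability at least $1/2$, all rounds $i\le\tau$ satisfy
\[
\frac1N\sum_hF_{i-1}^h\,\Delta(X_i,P_{s_i^h})\ge\frac1N\cdot\frac14\cdot\frac N{4n}\sum_j\Delta(X_i,P_j)=\frac{\bar\Delta(X_i)}{16}.
\]
By the definition of $\tau$, \eqref{eq:avg} is at least $\beta/32$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:dec}]
We claim that for all $\gamma>0$
\begin{equation}
\label{eq:low}
\min\{T\dec_M(\gamma),\ \kappa\gamma\}\le C\Lambda^2R(N,M,T).
\end{equation}
If $M\ge2\lambda$, take $b=\lfloor M/(2\lambda)\rfloor$, $k=4\lambda$, and $\gamma'=\gamma/(8k^2)$. Then $kb\ge M$, so Lemma \ref{lem:blocks} gives $\dec_M(\gamma)\le8k\dec_{2b}(\gamma')$. Lemma \ref{lem:lower} with $n=2b$ and $\gamma'$ proves \eqref{eq:low}.

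If $M<2\lambda$, take $\gamma'=\gamma/(8M^2)$, so that $\dec_M(\gamma)\le8M\dec_2(\gamma')$ by Lemma \ref{lem:blocks}. For $N\ge2\lambda$ we have $R(N,M,T)\ge R(N,2\lambda,T)$. For $N<2\lambda$ we use $R(N,M,T)\ge R(2,2,T)$, which follows by duplicating experts. In both cases Lemma \ref{lem:lower} with $n=2$ gives
\[
C\,R(N,M,T)\ge\min\{T\dec_2(\gamma'),\ \gamma'N/\lambda\}.
\]
Since $\gamma'N/\lambda\ge\kappa\gamma/(16\lambda^2)$, we again obtain \eqref{eq:low}.

Let $a$ be the right-hand side of \eqref{eq:low}, and take $\gamma=1+a/\kappa$. Then $\kappa\gamma>a$, which forces $T\dec_M(\gamma)\le a$. Thus $\Gamma_M(\kappa,T)\le2a+\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Let $T'=\lceil T/\kappa\rceil$. Since $T\le\kappa T'\le T+\kappa$ and $\dec_M\le1$,
\begin{equation}
\label{eq:scale}
\Gamma_M(\kappa,T)\le\kappa\,\Gamma_M(1,T')\le2\,\Gamma_M(\kappa,T).
\end{equation}
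Now apply Theorem \ref{thm:dec} to $(N,M,T)$ and to $(M,M,T')$. The value of $\Lambda$ for the second triple is at most that for the first.
\end{proof}

\section{Easy Extensions}

We list some consequences of the two theorems, and then their limits.

\begin{enumerate}
\item \emph{Classification of partial monitoring with limited advice.} Fix a game with deterministic signals. Its minimax regret $R_0(T)$ against the best fixed action is $0$ if it has no neighboring actions. Otherwise $R_0(T)=\tilde\Theta(T^\alpha)$, where $\alpha=1/2$ if the game is locally observable, $\alpha=2/3$ if it is only globally observable, and $\alpha=1$ in the remaining case \citep{BFPRS14,LS19a}. The terms are recalled in Appendix \ref{app:obs}. In these three classes, uniformly over $2\le M\le N$ and $T\ge N/M$,
\[
R(N,M,T)=\tilde\Theta\big((N/M)^{1-\alpha}\,T^\alpha\big),
\]
with constants that depend on the game.

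The upper bound is trivial for $\alpha=1$. Otherwise it follows from Theorem \ref{thm:dec} and Lemma \ref{lem:obs} with $\gamma=(T/\kappa)^\alpha$. For the lower bound, one constant expert per action gives $R_0(T')\le R(|\cX|,2,T')=\tilde O(\Gamma_M(1,T'))$. By \eqref{eq:scale}, $R(N,M,T)+\kappa=\tilde\Omega(\kappa^{1-\alpha}T^\alpha)$. To remove the additive $\kappa$, note that no action is optimal at interior points of both of two neighboring cells. Hence $\dec_2(\gamma_0)>0$ for some $\gamma_0>0$, and \eqref{eq:low} gives $R(N,M,T)=\tilde\Omega(\kappa)$.

\item \emph{From fixed actions to arbitrary experts.} The two-expert instance in Lemma \ref{lem:lower} uses constant experts, so its bound also applies to $R_0$. As in the proof of the lower bound, this gives $\Gamma_2(1,T)\le CR_0(T)+1$. Thus in every game
\[
R(N,2,T)\le C\Lambda^3N\big(R_0(\lceil T/N\rceil)+1\big).
\]
Any regret bound against fixed actions yields one against $N$ arbitrary experts, with two queries per round.

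\item \emph{Linear bandits.} With bandit feedback and linear losses in dimension $d$, we have $R(M,M,T)=O(\sqrt{\min\{d,M\}T\ln M})$. This follows from the bound of \citet{BCK12} for expert advice, and from treating the experts as arms when $M<d$. Hence $R(N,M,T)=\tilde O(\sqrt{\min\{d,M\}NT/M})$.

\item \emph{Infinite action spaces.} Suppose that the outcomes are observed and $\cY$ is finite. The loss vectors have a $1/T$-net in the supremum norm that consists of at most $(T+1)^{|\cY|}$ actions. Rounding the advice and the actions to this net changes the regret by at most $1$ on horizons up to $T$. So Theorem \ref{thm:sum} holds for an arbitrary $\cX$, with $\Lambda=O(\ln(NT|\cY|))$. For example, every bounded mixable loss has full-advice regret $O(\ln M)$ \citep{Vov98}, and therefore has regret $\tilde O(N/M)$ for all $M\ge2$.

\item \emph{Limits.} The condition $M\ge2$ is needed. Indeed, $R(1,1,T)=0$, whereas with one query the $N$-armed bandit has regret of order $\sqrt{NT}$.

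A factor that grows with $\ln\ln|\cX|$ is also needed. Let $|\cY|=2^k$, and let the signal be constant. The actions are the code lengths $x:\cY\to\{0,\dots,k\}$ with $\sum_{y:\,x(y)<k}2^{-x(y)}\le1$, and $\ell(x,y)=x(y)/k$. If $x_1,x_2$ are actions, then so is $\min\{k,1+x_1,1+x_2\}$. Hence $R(2,2,k)\le1$.

Now let each of four experts give length $0$ to an independent uniform point on each round. Let the outcome always be the point of one expert, chosen at random before the game. This expert has loss zero, and on each round the player misses it with probability at least $1/2$. Every action has $\sum_y2^{-x(y)}\le2$, so by Jensen's inequality its mean length at a uniform point is at least $k-1$. Hence $R(4,2,2k)\ge k-1$. Since $\Lambda=O(k)$, the ratio in Theorem \ref{thm:sum} is $\Omega(\Lambda)$ in this game, although $\ln(NT)=O(\ln k)$. We do not know the best exponent of $\Lambda$.
\end{enumerate}

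{\small
\begin{thebibliography}{99}

\bibitem[Bart\'ok et~al.(2014)]{BFPRS14}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari.
Partial monitoring: classification, regret bounds, and algorithms.
\emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Bubeck et~al.(2012)]{BCK12}
S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade.
Towards minimax policies for online linear optimization with bandit feedback.
In \emph{COLT}, 2012.

\bibitem[Bubeck et~al.(2015)]{BDKP15}
S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres.
Bandit convex optimization: $\sqrt T$ regret in one dimension.
In \emph{COLT}, 2015.

\bibitem[Foster et~al.(2021)]{FKQR21}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin.
The statistical complexity of interactive decision making.
arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2022)]{FRSS22}
D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan.
On the complexity of adversarial decision making.
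In \emph{NeurIPS}, 2022. arXiv:2206.13063.

\bibitem[Kale(2014)]{Kal14}
S.~Kale.
Multiarmed bandits with limited expert advice.
In \emph{COLT}, 2014. arXiv:1306.4653.

\bibitem[Lattimore(2022)]{Lat22}
T.~Lattimore.
Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret.
In \emph{COLT}, 2022. arXiv:2202.10997.

\bibitem[Lattimore and Szepesv\'ari(2019a)]{LS19a}
T.~Lattimore and C.~Szepesv\'ari.
Cleaning up the neighborhood: a full classification for adversarial partial monitoring.
In \emph{ALT}, 2019. arXiv:1805.09247.

\bibitem[Lattimore and Szepesv\'ari(2019b)]{LS19b}
T.~Lattimore and C.~Szepesv\'ari.
An information-theoretic approach to minimax regret in partial monitoring.
In \emph{COLT}, 2019. arXiv:1902.00470.

\bibitem[Russo and Van~Roy(2016)]{RVR16}
D.~Russo and B.~Van~Roy.
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17, 2016.

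\bibitem[Saad and Blanchard(2023)]{SB23}
E.~M. Saad and G.~Blanchard.
Constant regret for sequence prediction with limited advice.
In \emph{ALT}, 2023. arXiv:2210.02256.

\bibitem[Seldin et~al.(2013a)]{SBC13}
Y.~Seldin, P.~Bartlett, and K.~Crammer.
Advice-efficient prediction with expert advice.
arXiv:1304.3708, 2013.

\bibitem[Seldin et~al.(2013b)]{SCB13}
Y.~Seldin, K.~Crammer, and P.~Bartlett.
Open problem: adversarial multiarmed bandits with limited advice.
In \emph{COLT}, 2013.

\bibitem[Seldin et~al.(2014)]{SBCA14}
Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori.
Prediction with limited advice and multiarmed bandits with paid observations.
In \emph{ICML}, 2014.

\bibitem[Vovk(1998)]{Vov98}
V.~Vovk.
A game of prediction with expert advice.
\emph{Journal of Computer and System Sciences}, 56(2), 1998.

\end{thebibliography}
}

\appendix

\section{Lemma \ref{lem:mass}}

\begin{lemma}
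\label{lem:mass}
For $\gamma\ge1$ and any measures $Q\ne0,P_1,\dots,P_n$, there is an action $x$ with
\[
\frac1n\sum_j\Delta(x,P_j)\le2|Q|\dec_n(\gamma)+\frac{10\gamma}n\sum_jD_x(P_j,Q).
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $|Q|=1$. Let $\hat P_j=P_j/|P_j|$, or $\hat P_j=Q$ if $P_j=0$. For every $x$, the reverse triangle inequality gives
\[
D_x(P_j,\hat P_j)=\Big(\sqrt{|P_j|}-1\Big)^2\le D_x(P_j,Q).
\]
It follows that $D_x(\hat P_j,Q)\le4D_x(P_j,Q)$ and $|P_j|\le2+2D_x(P_j,Q)$. The latter implies $\Delta(x,P_j)\le2\Delta(x,\hat P_j)+2D_x(P_j,Q)$. Now take the action that the definition of $\dec_n(\gamma)$ provides for $Q,\hat P_1,\dots,\hat P_n$, and use $8\gamma+2\le10\gamma$.
\end{proof}

\section{Lemma \ref{lem:blocks}}

\begin{lemma}
\label{lem:blocks}
For all integers $b\ge1$ and $k\ge2$, and all $\gamma>0$: $\ \dec_{kb}(8k^2\gamma)\le8k\dec_{2b}(\gamma)$.
\end{lemma}

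\begin{proof}
Put $c=\dec_{2b}(\gamma)$. First consider a reference $Q$ and exactly $kb$ distributions $P_j$, with mean $\bar P$. Let $J(x)$ be the mean of the $D_x(P_j,Q)$. Split the indices into $k$ blocks of size $b$. For a block $B$, let $P_{-B}$ be the mean of the distributions outside it.

Apply the definition of $c$ to the members of $B$ together with $b$ copies of $P_{-B}$. By convexity of $D_x$, we obtain an action $x_B$ with
\[
\frac1b\sum_{j\in B}\Delta(x_B,P_j)+\Delta(x_B,P_{-B})\le2c+k\gamma J(x_B).
\]
Among the actions $x_B$, let $x$ be one with the largest value of $J$, and put $\varepsilon=2c+k\gamma J(x)$. By convexity, $\Delta(x,\bar P)\le\varepsilon$. For any block $B$, the function
\[
f_B(x')=\frac1b\sum_{j\in B}\Delta(x',P_j)+(k-1)\Delta(x',P_{-B})
\]
differs from $k\,\ell(x',\bar P)$ by a constant. Hence $f_B(x)\le f_B(x_B)+k\varepsilon\le2k\varepsilon$. Averaging over the blocks gives
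\[
\frac1{kb}\sum_j\Delta(x,P_j)\le4kc+2k^2\gamma J(x).
\]
A family of size $n<kb$ can be brought to size $kb$ by repeating each member $\lfloor kb/n\rfloor$ or $\lceil kb/n\rceil$ times. Each member then has weight between $1/(2n)$ and $2/n$. This turns the constants $4k$ and $2k^2$ into $8k$ and $8k^2$.
\end{proof}

\section{Lemma \ref{lem:obs}}
\label{app:obs}

The \emph{cell} of an action is the set of distributions on $\cY$ for which it is optimal. Two actions $a,b$ with full-dimensional cells are \emph{neighbors} if their cells meet in a set of codimension one. In that case $\mathcal N_{ab}$ is the set of actions whose cells contain this intersection. The loss vector of each such action is a convex combination of those of $a$ and $b$ \citep[Lemma 11]{BFPRS14}. A game with deterministic signals is \emph{globally observable} if for all neighbors $a,b$ there are functions $g_x$ with
\[
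\ell(a,y)-\ell(b,y)=\sum_xg_x(\Phi(x,y))\qquad\text{for all }y.
\]
It is \emph{locally observable} if one can take $g_x=0$ for $x\notin\mathcal N_{ab}$. The proof below uses the walk through neighboring cells that is standard in this literature.

\begin{lemma}
\label{lem:obs}
There is a constant $c$, depending only on the game, such that for all $M$ and $\gamma>0$ we have $\dec_M(\gamma)\le c/\sqrt\gamma$ if the game is globally observable, and $\dec_M(\gamma)\le c/\gamma$ if it is locally observable.
\end{lemma}

\begin{proof}
Take $P_1,\dots,P_n$ with $n\ge2$, and define $\bar P$, $\bar\Delta$, and $I$ as in the proof of Lemma \ref{lem:lower}. By \eqref{eq:center}, it suffices to bound $\min_x[\bar\Delta(x)-\gamma I(x)/4]$. By continuity, we may assume that $\bar P$ and all the $P_j$ are interior points of cells, and that the segments from $\bar P$ to the $P_j$ avoid all faces of codimension two. Let $a_0$ be optimal for $\bar P$, and put $v=\bar\Delta(a_0)$. Then $\bar\Delta(x)=v+\Delta(x,\bar P)$ for every $x$.

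The segment from $\bar P$ to $P_j$ visits the cells of successive neighbors $a_0,\dots,a_r$, with $r<|\cX|$. Along this sequence $\Delta(\cdot,\bar P)$ is non-decreasing. Summing the observability identities along the path and applying the Cauchy--Schwarz inequality, we find an action $x_j$ with
\begin{equation}
\label{eq:path}
\Delta(a_0,P_j)+\Delta(a_r,\bar P)=\sum_y\big(\ell(a_0,y)-\ell(a_r,y)\big)\big(P_j(y)-\bar P(y)\big)\le c_1\sqrt{D_{x_j}(P_j,\bar P)},
\end{equation}
where $c_1$ depends only on the game. If $r=0$, we take $x_j=a_0$. Choose an action $x$ for which
\[
v_x=\frac1n\sum_{j:\,x_j=x}\Delta(a_0,P_j)\ge\frac v{|\cX|},
\]
and put $c_2=c_1^2|\cX|^2$.

Squaring \eqref{eq:path} and summing over the $j$ with $x_j=x$ gives $v_x^2\le c_1^2I(x)$, and so $v^2\le c_2I(x)$. If $v^2\le4c_2/\gamma$, we play $a_0$. Otherwise $\gamma I(x)/4\ge1\ge\bar\Delta(x)$, and we play $x$. This proves the first bound.

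In a locally observable game, $x_j$ can be taken from one of the sets $\mathcal N_{ab}$ along the path, so $\Delta(x_j,\bar P)\le\Delta(a_r,\bar P)$. The same computation now gives $v_x^2+v_x\Delta(x,\bar P)\le c_1^2I(x)$, and so $v\,\bar\Delta(x)\le c_2I(x)$. If $v\le4c_2/\gamma$, we play $a_0$. Otherwise $\bar\Delta(x)\le\gamma I(x)/4$, and we play $x$.
\end{proof}

\end{document}
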